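\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Rank versus dimension in the black-box optimisation of geodesically symmetric functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Rank versus dimension in black-box optimisation}
\institute{}
\maketitle

\begin{abstract}
Let $M$ be a compact Riemannian symmetric space of dimension $n$, rank $r$ and diameter $D$. Let $U$ be a $C^5$ function on $M$, invariant by geodesic symmetry about its unknown global minimum $x^*$, and accessible through exact evaluations. The present work studies the number of evaluations needed to find $x^*$. It introduces an integer $c$, given by the roots of $M$, with $r\leq c\leq 8r^2$. If $U$ verifies an explicit non-degeneracy condition at length scale $\eps$, along a certain orbit around $x^*$, then a new algorithm finds $x^*$ at a cost which grows like $(D/\eps)^c$, instead of $(D/\eps)^n$. No convexity or growth condition is required. A small random symmetric perturbation enforces the non-degeneracy condition with high probability, and the cost is then polynomial in $n$ for bounded rank. Conversely, for a random family of such functions, no algorithm has an exponent below $c/2$. The exponent $c$ is optimal on spheres, where $c=1$, and on Grassmann manifolds $\mathrm{Gr}(k,\mathbb{F}^m)$ with $m\geq 2k(k+1)$, where $c=k^2\dim_{\mathbb R}\mathbb F$. It is therefore optimal for all but finitely many irreducible spaces of each rank.
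\keywords{black-box optimisation $\cdot$ symmetric space $\cdot$ geodesic symmetry $\cdot$ curse of dimensionality.}
\end{abstract}

If a function of $n$ variables oscillates at length scale $\eps$, finding its global minimum generally takes of the order of $\eps^{-n}$ evaluations~\cite{nemirovsky}. Said and Manton~\cite{sm1}\cite{sm2} considered a function $U$ on a simply-connected compact symmetric space $M$, with the additional property
\begin{equation}\label{eq:sym}
U\circ s_{x^*}=U
\end{equation}
where $x^*$ is the global minimum of $U$, and $s_{x^*}$ is geodesic symmetry about $x^*$. They proved that $x^*$ is the Riemannian barycentre of the Gibbs distribution $\propto\exp(-U/T)$, for small $T$, and proposed to compute it from Metropolis-Hastings samples. Their aim was to use few evaluations of $U$. However, they obtained no bound on this number, and their estimates deteriorate exponentially with $n$.

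Can Property (\ref{eq:sym}) remove the curse of dimensionality? This may seem unlikely, since the symmetry is unknown and only divides the search space by two. Still, the answer is positive for non-degenerate functions, on spaces of bounded rank. The reason is that certain pairs of points $x,y$ have a very large set of midpoints. By comparing $U$ near $x$ with $U$ near $y$, all of these midpoints are tested at once.

Section \ref{sec:equator} defines the smallest codimension $c$ of such a set, and treats the sphere. Proposition \ref{prop:algo}, in Section \ref{sec:algo}, gives an algorithm with exponent $c$ on any compact symmetric space, under a non-degeneracy condition. Proposition \ref{prop:generic}, in Section \ref{sec:generic}, shows that a small random perturbation enforces this condition, with constants polynomial in $n$. Proposition \ref{prop:lower}, in Section \ref{sec:lower}, provides lower bounds for all algorithms. It also shows that the barycentre algorithm, with a bounded proposal density, can need exponentially many evaluations on the sphere, for functions where polynomially many suffice.

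Earlier work on optimisation under a known finite group of symmetries obtains gains which depend on the order of this group~\cite{brown}\cite{tran1}. For a group of order two, they leave the exponent unchanged. Unknown symmetries have been studied for linear bandits~\cite{tran2}, and for learning functions invariant by an unknown subgroup of a finite group~\cite{soleymani}. Several ideas used below have other origins. Recovering a transformation from differential invariants is Cartan's method, and is used in vision and graphics~\cite{calabi}\cite{mitra}. The geometry of midpoints goes back to Bott and Samelson~\cite{bott}, and to Chen and Nagano~\cite{chen}. Proposition \ref{prop:generic} is a smoothed analysis, in the sense of~\cite{spielman}. The lower bounds start from the collision argument known from Simon's problem~\cite{simon}.

\section{Midpoints and the equator}\label{sec:equator}
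Throughout, $M$ is a connected compact Riemannian symmetric space, with dimension $n\geq 2$, rank $r$, diameter $D$ and maximum sectional curvature $\kappa^2$. Its normalised volume is $\mu$, and $G$ is the identity component of its isometry group. The symmetry about $p$ is $s_p\,$, and $s=s_{x^*}$. The letter $C$ stands for absolute constants, and $C_M$ for constants depending only on $M$. These may change from line to line.

An algorithm knows $M$, chooses its points adaptively and possibly at random, and receives exact values of $U$. Its cost is its number of evaluations, with the output counted as a last evaluation. It \emph{reaches $x^*$ to accuracy $\eta$} if it evaluates $U$ within distance $\eta$ of $x^*$. The best value found is then at most the maximum of $U$ on the closed ball $B(x^*,\eta)$.

Let $\mathfrak a$ be the tangent space to a maximal flat, and let $\Delta_+$ be the set of positive restricted roots, with multiplicities $m_\lambda$~\cite{helgason}. Each tangent vector $v$ is conjugate under $G$ to some $a\in\mathfrak a$. The operator $R_v=R(\cdot,v)v$ then has eigenvalues $0$ ($r$ times) and $\lambda(a)^2$ ($m_\lambda$ times). Call $a$ \emph{central} if $\sin 2\lambda(a)=0$ for all $\lambda\in\Delta_+\,$, and define
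\begin{equation}\label{eq:c}
c(a)=r+\!\!\sum_{\cos\lambda(a)\neq0}\!\!m_\lambda\ ;\qquad c=\min_{a}\,c(a)\ ;\qquad c'=\min_{a\text{ not central}}c(a)
\end{equation}
Fix a point $x_0$ and a vector $a\in\mathfrak a\subset T_{x_0}M$ with $c(a)=c$, and put
$$
p_0=\Exp_{x_0}(a)\qquad\mbox{and}\qquad y_0=\Exp_{x_0}(2a)=s_{p_0}x_0
$$
It will be assumed that $p_0\neq x_0\,$. This is automatic unless $M$ is flat, by \textit{(i)} of Lemma \ref{lem:mid} below. The \emph{equator} of $x^*$ is the set
$$
E=\lbrace\, g x_0\;;\; g\in G,\ g p_0=x^*\rbrace
$$
It is an orbit of the isotropy group of $x^*$. Proportions of $E$ refer to its invariant probability measure. Finally, let
$$
\eps_M=\tfrac{1}{10}\min\left\lbrace \mathrm{inj}\,M,\ \kappa^{-1},\ d(x_0,p_0),\ d(x_0,y_0)\right\rbrace
$$
where the last term is omitted if $x_0=y_0\,$.

\begin{lemma}\label{lem:mid}
\textbf{(i)} Let $q_x(p)=s_px$. At $p=\Exp_x(v)$, with $v$ conjugate to $a\in\mathfrak a$, the derivative of $q_x$ has singular values $2$ ($r$ times) and $2|\cos\lambda(a)|$ ($m_\lambda$ times). In particular, $q_x$ is $2$-Lipschitz, and its derivative has rank $c(a)$.\\[0.1cm]
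\textbf{(ii)} Let $E'$ be a Borel subset of $E$, of proportion at least $\theta$, and let $0<\delta\leq D$. If $g$ is uniformly distributed in $G$, then with probability at least $\theta\,(\delta/D)^c$ there exists $z\in E'$ such that
\begin{equation}\label{eq:hit}
d(gx_0,z)\leq\delta\quad\mbox{and}\quad d(gy_0,sz)\leq\delta
\end{equation}
\end{lemma}
Note that the bound in \textit{(ii)} involves no constant depending on $n$.\\[0.1cm]
\indent\textbf{Example 1\,:} the unit sphere $S^n$ has one root, of multiplicity $n-1$. Thus, $c=1$ and $c'=n$. Here, $y_0=-x_0\,$, $E$ is the usual equator, and $\eps_M=1/10$.\\[0.1cm]
\indent\textbf{Example 2\,:} let $M=\mathrm{Gr}(k,\mathbb F^m)$, where $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$ has real dimension $\beta$, and $m\geq 2k$. Then, $n=\beta k(m-k)$ and $r=k$. In terms of principal angles, the roots are $a_i\,$, $a_i\pm a_j$ and $2a_i\,$, with multiplicities $\beta(m-2k)$, $\beta$ and $\beta-1$. If all $\cos a_i$ vanish, then $a$ is central and $c(a)=\beta k^2$. Otherwise, $c(a)>\beta(m-2k)$. Therefore,
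\begin{equation}\label{eq:grass}
m\geq 2k(k+1)\ \Longrightarrow\ c=\beta k^2\ \mbox{ and }\ c'\geq 2c
\end{equation}
In this case, $y_0=x_0\,$, and $E$ consists of the subspaces orthogonal to $x^*$. Moreover, $D=\pi\sqrt k/2$ and $\eps_M\geq 1/20$, whatever the value of $m$.\\[0.1cm]
\indent On the sphere, the role of the equator is easy to see. By (\ref{eq:sym}), the function $F(x)=U(x)-U(-x)$ vanishes on $E$. At a point of $E$, its gradient is therefore parallel to $x^*$. Thus, it is enough to find one suitable zero of $F$.

\begin{proposition}\label{prop:sphere}
Let $U$ be a $C^2$ function on $S^n$ which verifies (\ref{eq:sym}), with $\Vert\nabla^2U\Vert\leq L$. Assume that $|\langle\nabla U,x^*\rangle|\geq\nu$ on a proportion $\theta>0$ of the equator, where $0<\nu\leq L$. Given $L,\nu,\theta$ and $\eta\leq1/10$, there is an algorithm which reaches $x^*$ to accuracy $\eta$, with probability at least $0.999$, at a cost of at most
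$$
C\,n\,\frac{L}{\theta\nu}\,\log\log(\pi/\eta)
$$
\end{proposition}
The Legendre polynomial used for the experiment in~\cite{sm1} verifies this assumption, with $\theta=1$ and $\nu=P_9'(0)=315/128$.

\section{Black-box optimisation}\label{sec:algo}
For general $M$, the gradient is replaced with the eigenvectors of the Hessian. Let $U$ be a $C^5$ function which verifies (\ref{eq:sym}). Near a point where $\nabla^2U$ has simple eigenvalues, let $e_1,\ldots,e_n$ be continuous unit eigenvector fields, in the order of these eigenvalues. Put
\begin{equation}\label{eq:t}
\ell_i=\langle\nabla U,e_i\rangle\ ;\qquad t_i=\nabla^3U(e_i,e_i,e_i)\ ;\qquad t=(t_1,\ldots,t_n)
\end{equation}
Let $0<\eps\leq\eps_M$ and $0<\sigma\leq1$. A point $z\in E$ is called \emph{$(\eps,\sigma)$-regular} if the following conditions hold, when $\eps$ is taken as the unit of length. Norms of tensors are operator norms.\\[0.15cm]
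\textbf{(R0)} $\Vert\nabla^jU\Vert\leq1$ on $B(z,1)$, for $1\leq j\leq5$.\\[0.05cm]
\textbf{(R1)} Consecutive eigenvalues of $\nabla^2U(z)$ differ by at least $\sigma$.\\[0.05cm]
\textbf{(R2)} $|\ell_i(z)|\geq\sigma$ for each $i$, unless $sz=z$ and $ds\cdot e_i(z)=-e_i(z)$. In this exceptional case, (\ref{eq:sym}) forces $\ell_i(z)=0$.\\[0.05cm]
\textbf{(R3)} The least singular value of $dt$ at $z$ is at least $\sigma$.\\[0.15cm]
\indent Condition (R0) fixes the length scale. The other conditions say that $U$ provides its own frame $(e_i)$ and its own coordinates $t$, near $z$ and near $sz$. The symmetry $s$ must match these frames and coordinates, and this is enough to identify it. In the following description, $\eps$ is the unit of length, and $C_0$ is a large absolute constant.\\[0.2cm]
\indent\textbf{Description of the algorithm\,:}\\[0.1cm]
-- input\,: $\eps,\sigma,\theta,\eta$. Put $\delta=\sigma^3/(4C_0\sqrt n)$ and $J=\lceil\log_2\log_2(C_0D/\eta)\rceil$.\\[0.1cm]
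-- iterate\,: run $\lceil7\theta^{-1}(D/\delta)^c\rceil$ independent trials, as follows.
\begin{itemize}
\item[\texttt{(1)}] Draw $g$ uniformly in $G$. Put $x=gx_0$ and $y=gy_0\,$.
\item[\texttt{(2)}] Compute the eigenvectors $e_i$ at $x$, and $e'_i$ at $y$. If $x_0\neq y_0\,$, orient $e'_i$ so that $\langle\nabla U(y),e'_i\rangle$ has the sign of $\ell_i(x)$. If $x_0=y_0\,$, put $e'_i=e_i$ when $|\ell_i(x)|>\sigma/2$, and $e'_i=-e_i$ otherwise.
\item[\texttt{(3)}] Let $t'$ be given by (\ref{eq:t}), using the $e'_i\,$. Apply $J$ times the Newton step
$$
y\leftarrow\Exp_y\left[(dt'_y)^{-1}\left(t(x)-t'(y)\right)\right]
$$
Orient each new $e'_i$ at an acute angle to the parallel transport of the old one.
\item[\texttt{(4)}] Let $O:T_xM\rightarrow T_yM$ be the linear map with $Oe_i=e'_i\,$. Choose $p$ minimising
$$
\Psi(p)=\max_{|v|\leq D}\,d\left(\Exp_y(Ov),\,s_p\,\Exp_x(v)\right)
$$
\item[\texttt{(5)}] Evaluate $U$ at each point $p'$ such that $s_{p'}=s_p\,$.
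\end{itemize}
-- output\,: the point with the smallest value of $U$ found.\\[0.2cm]
A trial is abandoned if one of its operations is undefined. All derivatives are computed by finite differences, whose evaluations are included in the cost. Line \texttt{(4)} requires no evaluation of $U$.

\begin{proposition}\label{prop:algo}
Let $U$ be a $C^5$ function on $M$ which verifies (\ref{eq:sym}). Assume a proportion at least $\theta>0$ of the equator is $(\eps,\sigma)$-regular. For any $\eta\leq\eps_M\,$, the above algorithm reaches $x^*$ to accuracy $\eta$, with probability at least $0.999$, at a cost of at most
\begin{equation}\label{eq:cost}
\frac{n^3}{\theta}\left(\frac{C\sqrt n}{\sigma^3}\cdot\frac D\eps\right)^{\!c}\log\log(D/\eta)
\end{equation}
\end{proposition}
Apart from (\ref{eq:sym}), no quantitative assumption is made away from the equator. There may be any number of local minima, and the well around $x^*$ may be arbitrarily narrow.

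\section{Regularity of perturbed functions}\label{sec:generic}
Inequality (\ref{eq:cost}) is useful in high dimension only if $\sigma$ and $\theta$ are not exponentially small. This section shows that, typically, they are not.

Fix a smooth function $\chi$, equal to $1$ on $[0,1-1/n]$ and to $0$ on $[1,\infty)$, with $|\chi^{(j)}|\leq Cn^j$ for $0\leq j\leq5$. Write a polynomial of degree at most $4$ on a tangent space as $P(v)=\sum_{j=0}^4S_j(v,\ldots,v)/j!\,$, with symmetric tensors $S_j\,$. The Hilbert-Schmidt norms of the $S_j$ make these polynomials into a Euclidean space.

Let $B_\eps$ denote a ball of radius $\eps\leq\eps_M\,$. Consider a Poisson process on $M$ with intensity $100\,\mu/\mu(B_\eps)$. To each of its points $\xi$, attach an independent standard Gaussian polynomial $P_\xi$ on $T_\xi M$. The \emph{random texture of scale $\eps$} is
\begin{equation}\label{eq:W}
W(x)=\sum_\xi\,\chi\!\left(d(x,\xi)/\eps\right)P_\xi\!\left(\Exp_\xi^{-1}(x)/\eps\right)
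\end{equation}
This function is smooth, and its law is invariant by all isometries. Its restrictions to two sets at distance greater than $2\eps$ are independent.

\begin{proposition}\label{prop:generic}
Let $V$ be any $C^5$ function with $V\circ s=V$, such that $\Vert\nabla^jV\Vert\leq\eps^{-j}$ within distance $\eps$ of the equator, for $1\leq j\leq5$. Let $0<\tau\leq1$, and
$$
U=V+\tau\,(W+W\circ s)
$$
There are absolute constants $C_1,C_2$ such that, with probability at least $0.998$, half of the equator is $(n^{-C_1}\eps,\,n^{-C_2}\tau^2)$-regular. Consequently, the algorithm reaches $x^*$ to any accuracy $\eta\leq\eps_M\,$, with probability at least $0.99$, at a cost of at most
\begin{equation}\label{eq:smoothed}
(n/\tau)^{Cc}\,(D/\eps)^c\,\log\log(D/\eta)
\end{equation}
\end{proposition}
On $\mathrm{Gr}(k,\mathbb F^m)$ with $k$ fixed, this cost is polynomial in $m$, $1/\eps$ and $1/\tau$.

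\section{Optimality of the exponent}\label{sec:lower}
Let $x^*$ be uniformly distributed in $M$, independently of $W$. The \emph{hidden well problem} is to reach $x^*$ to accuracy $\eps$, with probability at least $1/2$, when
\begin{equation}\label{eq:well}
U(x)=W(x)+W(s_{x^*}x)-A\left(1-d^2(x,x^*)/\eps^2\right)_+^6
\end{equation}
Here, $A=1+D^2\sup\Vert\nabla^2W\Vert$. Since $W+W\circ s$ has zero gradient at $x^*$, this gives $U(x)-U(x^*)\geq d^2(x,x^*)/D^2$. Thus, $U$ verifies (\ref{eq:sym}), and $x^*$ is its unique global minimum and is non-degenerate, as required in~\cite{sm1}. The last term of (\ref{eq:well}) vanishes near the equator, so (\ref{eq:smoothed}) applies with $\tau=1$.

An algorithm cannot notice the symmetry of (\ref{eq:well}) until two of its points, possibly equal, are nearly exchanged by $s$. The following lemma bounds the chance that this happens.

\begin{lemma}\label{lem:cover}
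Let $X\subset M$ have at most $N$ points, and let $0<\delta\leq D/2$. Denote $\Omega$ the set of $p$ such that $d(s_px,y)\leq\delta$ for some $x,y\in X$. Then,\\[0.1cm]
\textbf{(i)} $\mu(\Omega)\leq C_M\,N^2\,\delta^{c}$.\\[0.1cm]
\textbf{(ii)} If $M$ has finite fundamental group, $\mu(\Omega)\leq C_M\,N\,\delta^{\min\lbrace c,\,c'/2\rbrace}\log(D/\delta)$.
\end{lemma}
The point of \textit{(ii)} is that it is linear in $N$, although there are $N^2$ pairs.

\begin{proposition}\label{prop:lower}
Assume an algorithm solves the hidden well problem at cost $N$.\\[0.1cm]
\textbf{(i)} For any $M$, one has $N\geq C_M^{-1}\,\eps^{-c/2}$.\\[0.1cm]
\textbf{(ii)} If $M$ has finite fundamental group, $N\geq C_M^{-1}\,\eps^{-\min\lbrace c,\,c'/2\rbrace}/\log(D/\eps)$.\\[0.1cm]
\textbf{(iii)} Let $M=S^n$. Assume each evaluation point, other than the first and the last, is drawn from a conditional density at most $\bar q$ with respect to $\mu$, where $\bar q\geq1$. Then, $N\geq(8\bar q)^{-1/2}\,(5\eps)^{-n/2}$.\\[0.1cm]
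\textbf{(iv)} Modify (\ref{eq:well}), either by replacing $W\circ s$ with an independent copy of $W$, or by deleting both texture terms. Then, for any $M$, one has $N\geq\frac12(8\eps_M/\eps)^n$.
\end{proposition}
Part \textit{(iii)} covers the barycentre algorithm of~\cite{sm1} at any temperature, and simulated annealing with any schedule, provided their proposal densities are at most $\bar q$. Part \textit{(iv)} shows that neither symmetry nor non-degeneracy can be dropped from the upper bounds. On a flat torus, $c=n$, so \textit{(i)} shows that curvature is also essential.

\begin{corollary}\label{corr}
Let $N_M(\eps)$ be the least cost of solving the hidden well problem.\\[0.1cm]
\textbf{(i)} As $\eps\rightarrow0$, all limit points of $\log N_M(\eps)/\log(1/\eps)$ belong to $[c/2,c]$. Moreover, $r\leq c\leq8r^2$, whatever the dimension of $M$.\\[0.1cm]
\textbf{(ii)} If $M$ has finite fundamental group and $c'\geq2c$, then
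$$
\frac{(D/\eps)^{c}}{C_M\log(D/\eps)}\ \leq\ N_M(\eps)\ \leq\ n^{Cc}\,(D/\eps)^c\,\log\log(D/\eps)
$$
This holds on $S^n$ with $c=1$, and on $\mathrm{Gr}(k,\mathbb F^m)$ with $c=\beta k^2$ when $m\geq2k(k+1)$. Up to scale, it holds for all but finitely many irreducible spaces of each rank.
\end{corollary}
When $c'<2c$, the exact exponent is not determined here. The effect of noise in the evaluations is also left open.

\section{Proof of Lemma \ref{lem:mid}}
In a parallel eigenframe of $R_v$ along the geodesic $u\mapsto\Exp_x(uv)$, the Jacobi equation reads $Y_i''+\omega_i^2Y_i=0$, where the $\omega_i^2$ are the eigenvalues of $R_v\,$. In particular,
\begin{equation}\label{eq:jacobi}
|Y(1)|\leq|Y(0)|+|Y'(0)|
\end{equation}
so that $\Exp_x$ is $1$-Lipschitz.\\[0.2cm]
\textbf{Proof of \textit{(i)}\,:} up to parallel transport, $d\Exp_x(v)$ is diagonal with entries $\sin\omega_i/\omega_i\,$. Differentiating $q_x(\Exp_x(v))=\Exp_x(2v)$ shows that, up to parallel transport, $dq_x$ is diagonal with entries $2\cos\omega_i\,$. This is valid when $d\Exp_x(v)$ is invertible, and extends to all $v$ by continuity along rays.\hfill$\blacksquare$\\[0.2cm]
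\textbf{Proof of \textit{(ii)}\,:} let $H$ be the identity component of the subgroup of $G$ which fixes both $x_0$ and $y_0\,$. The first step is to show that the compact orbit $\Sigma=Hp_0$ has codimension $c$, and is totally geodesic.

Since $q_{x_0}$ is constant on $\Sigma$, \textit{(i)} gives $\dim\Sigma\leq n-c$. Conversely, let $R_ae=\omega^2e$ with $\cos\omega=0$. The operator $R(e,a)$ belongs to the isotropy algebra of $x_0$~\cite{helgason}. Along $\Exp_{x_0}(ua)$, the corresponding Killing field is the Jacobi field with $Y(0)=0$ and $Y'(0)=\omega^2e$. This is $\omega\sin(\omega u)\,e(u)$, with $e(u)$ parallel. It vanishes at $u=0$ and $u=2$, so the Killing field belongs to the Lie algebra of $H$. Its value at $u=1$ is $\pm\,\omega\,e(1)$. These values span a space of dimension $n-c$, so $\dim\Sigma=n-c$.

The symmetry $s_{p_0}$ exchanges $x_0$ and $y_0\,$. Hence, it normalises $H$ and preserves $\Sigma$. Its derivative at $p_0$ is minus the identity, so the second fundamental form of $\Sigma$ verifies $-\mathrm{II}(v,v)=\mathrm{II}(-v,-v)$ at $p_0\,$. Thus, $\mathrm{II}=0$ at $p_0\,$, and everywhere by homogeneity.

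Now, $M$ has non-negative sectional curvature. By the Heintze-Karcher comparison~\cite{heintze}, the volume density in polar coordinates around $\Sigma$, divided by $u^{c-1}$, is a non-increasing function of the distance $u$ along each normal geodesic, up to its cut point. Extend it by zero beyond this point. Integrating over $[0,\delta]$ and over $[0,D]$ gives
\begin{equation}\label{eq:tube}
\mu\lbrace p\,;\,d(p,\Sigma)\leq\delta\rbrace\,\geq\,(\delta/D)^c
\end{equation}
The point $g^{-1}x^*$ has law $\mu$. By (\ref{eq:tube}), with probability at least $(\delta/D)^c$, there exists $h\in H$ such that $p=ghp_0$ is within $\delta$ of $x^*$. Let $w$ be the midpoint of a minimising geodesic from $p$ to $x^*$, and let $f=s_ws_p\in G$. Then, $fp=x^*$. By \textit{(i)}, $f$ moves each point of $M$ by at most $2d(w,p)\leq\delta$. Since $fghp_0=x^*$, the point $z=fghx_0=fgx_0$ belongs to $E$, and $sz=fghy_0=fgy_0\,$. This proves (\ref{eq:hit}) with $z\in E$.

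Finally, let $h^*$ be uniform in the isotropy group of $x^*$, independently of $g$. Then, $h^*g$ is uniform in $G$. If $(g,z)$ verifies (\ref{eq:hit}), so does $(h^*g,h^*z)$, and $h^*z\in E'$ with probability at least $\theta$. The result follows from Fubini's theorem.\hfill$\blacksquare$

\section{Proof of Propositions \ref{prop:sphere} and \ref{prop:algo}}
Both proofs are written with exact derivatives. This is enough, for the following reason. In a trial which verifies (\ref{eq:hit}), the errors of finite differences tend to zero with their step sizes, uniformly under the stated bounds. The finitely many divisions, inversions, diagonalisations and sign tests stay uniformly away from their singular cases, as shown below. Therefore, the total error can be made arbitrarily small, with no change in the number of evaluations.

\subsection{Proof of Proposition \ref{prop:sphere}}
Let $\Lambda=L/\nu\geq1$ and $\delta=1/(50\Lambda)$. A trial starts from a uniform point $w_0\,$, and iterates
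$$
w_{j+1}=\Exp_{w_j}\left(-F(w_j)\,\nabla F(w_j)/|\nabla F(w_j)|^2\right)
$$
where $F(x)=U(x)-U(-x)$. It ends by evaluating $U$ at the two points $\pm\nabla F/|\nabla F|$ given by the last iterate. Run $\lceil7\pi/(\theta\delta)\rceil$ trials. By Lemma \ref{lem:mid}, except with probability $e^{-7}<10^{-3}$, one of them starts within $\delta$ of some $z\in E$ with $|\langle\nabla U(z),x^*\rangle|\geq\nu$.

By (\ref{eq:sym}), $U(-x)=U(x-2\langle x,x^*\rangle x^*)$. Hence, $F=0$ and $\nabla F=2\langle\nabla U,x^*\rangle\,x^*$ on $E$. The trial is unchanged if $F$ is multiplied by a non-zero constant. So, assume $\nabla F(z)=x^*$ and $\Vert\nabla^2F\Vert\leq\Lambda$. As vectors in $\mathbb R^{n+1}$,
$$
|\nabla F(w)-x^*|\leq(\Lambda+1)\,d(w,z)\leq1/2\qquad\mbox{for }w\in B=B(z,1/(4\Lambda))
$$
Thus, $|\nabla F|\in[1/2,3/2]$ on $B$, and $F$ is strictly monotone along meridians in $B$. In particular, all zeros of $F$ in $B$ lie on $E$.

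Inside $B$, step $j$ has length at most $2|F(w_j)|$, and Taylor's formula gives $|F(w_{j+1})|\leq2\Lambda F(w_j)^2$. Since $2\Lambda|F(w_0)|\leq0.06$, induction shows that $2\Lambda|F(w_j)|\leq0.06^{2^j}$, and that the iterates remain within $0.09/\Lambda$ of $z$. They converge to some $w_\infty\in E$, with $d(w_j,w_\infty)\leq2\cdot0.06^{2^j}/\Lambda$. As $\nabla F(w_\infty)$ is parallel to $x^*$, the direction of $\nabla F(w_j)$ is within $C\cdot0.06^{2^j}$ of $x^*$. Thus, $C\log\log(\pi/\eta)$ steps suffice, at $Cn$ evaluations each.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:algo}}
Take $\eps=1$, so that balls of radius at most $1$ are convex. By Lemma \ref{lem:mid}, except with probability $e^{-7}$, some trial verifies (\ref{eq:hit}) for a regular point $z$. Consider this trial, and put $\rho=4\delta=\sigma^3/(C_0\sqrt n)$.\\[0.1cm]
\indent\textbf{Local estimates\,:} by (R0) and (R1), the eigenvalues of $\nabla^2U$ are separated by $\sigma/2$ on $B(z,\sigma/4)$. Along a unit-speed geodesic in this ball, in a parallel frame, the Hessian is a matrix $Q$ with $\Vert\dot Q\Vert,\Vert\ddot Q\Vert\leq1$. Differentiate $Qe_i=h_ie_i$ twice, and invert $Q-h_i$ on the orthogonal complement of $e_i\,$. Together with $\langle\dot e_i,e_i\rangle=0$ and $\langle\ddot e_i,e_i\rangle=-|\dot e_i|^2$, this gives
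\begin{equation}\label{eq:edot}
|\dot e_i|\leq C/\sigma\qquad\mbox{and}\qquad|\ddot e_i|\leq C/\sigma^2
\end{equation}
Using (R0) again, $|\nabla\ell_i|\leq C/\sigma$ and $\Vert\nabla^2t\Vert\leq C\sqrt n/\sigma^2$. For $C_0$ large enough, it follows from these bounds and (R3) that, on $B(z,\rho)$,
\begin{equation}\label{eq:local}
|\ell_i-\ell_i(z)|\leq\frac\sigma4\ ;\qquad\Vert\nabla^2t\Vert\leq\frac{\sigma}{2\rho}\ ;\qquad\Vert(dt)^{-1}\Vert\leq\frac2\sigma
\end{equation}
and that each $e_i$ turns by less than $\pi/4$ along any geodesic segment in this ball.\\[0.1cm]
\indent\textbf{The signs are correct\,:} extend the vectors $e_i\,$, chosen at $x$, continuously to $B(z,\rho)$. By (\ref{eq:sym}), their images $s_*e_i$ are unit eigenvector fields on $B(sz,\rho)$, and $\langle\nabla U,s_*e_i\rangle=\ell_i\circ s$.

If $x_0\neq y_0\,$, then $sz\neq z$. By (R2) and (\ref{eq:local}), $\ell_i(x)$ and $\ell_i(sy)$ have the same sign. If $x_0=y_0\,$, then $sz=z$, and $s_*e_i=\pm e_i$ with a constant sign on $B(z,\rho)$. By (R2) and (\ref{eq:local}), $|\ell_i(x)|\geq3\sigma/4$ when this sign is positive, and $|\ell_i(x)|\leq\sigma/4$ when it is negative. In both cases, line \texttt{(2)} chooses $e'_i=s_*e_i\,$. Line \texttt{(3)} preserves this choice while $y$ remains in $B(sz,\rho)$. There, $t'=t\circ s$, so $t'$ verifies the last two bounds in (\ref{eq:local}), and $t'(sx)=t(x)$.\\[0.1cm]
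\indent\textbf{The iterates converge to $sx$\,:} let $d_j$ be the distance from $y$ to $sx$ after $j$ steps. By (\ref{eq:hit}), $d_0\leq\rho/2$ and $B(sx,\rho/2)\subset B(sz,\rho)$. Let $v$ be the Newton vector at $y$, and $w=\Exp_y^{-1}(sx)$. Taylor's formula and (\ref{eq:local}) give
$$
|v-w|\leq\frac2\sigma\,\left|t'(sx)-t'(y)-dt'_y(w)\right|\leq\frac{|w|^2}{2\rho}
$$
Since $\Exp_y$ is $1$-Lipschitz, $d_{j+1}\leq d_j^2/(2\rho)$. By induction, $y$ remains in $B(sx,\rho/2)$, and $d_J\leq2\rho\cdot4^{-2^J}$.

By (\ref{eq:edot}), after parallel transport from $y$ to $sx$, the map $O$ differs from $ds_x$ by at most $C\sqrt n\,d_J/\sigma$ in norm. Since $s\,\Exp_x(v)=\Exp_{sx}(ds_xv)$, it follows from (\ref{eq:jacobi}) that
$$
\Psi(x^*)\leq d_J+CD\sqrt n\,d_J/\sigma\leq2D\cdot4^{-2^J}\leq\eta/4
$$
Allowing for finite differences, $\Psi(p)\leq\Psi(x^*)\leq\eta/2$, where $p$ is given by line \texttt{(4)}. Therefore,
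\begin{equation}\label{eq:close}
d(s_pw,sw)\leq\eta\qquad\mbox{for all }w\in M
\end{equation}

\textbf{From $s$ to $x^*$\,:} by (\ref{eq:close}), $d(x^*,s_px^*)\leq\eta\leq(\mathrm{inj}\,M)/10$. As $s_p$ exchanges these two points, it fixes the midpoint $p'$ of the minimising geodesic between them, and $d(p',x^*)\leq\eta/2$. The derivative of $s_p$ at $p'$ is an involution. If it had the eigenvalue $1$, then $s_p$ would fix a point $w$ with $d(w,p')=2\eta$. For this point, $d(sw,w)=2d(w,x^*)\geq3\eta$, contradicting (\ref{eq:close}). Thus, the derivative is minus the identity, and $s_{p'}=s_p\,$. Line \texttt{(5)} therefore evaluates $U$ at $p'$.\\[0.1cm]
\indent\textbf{The cost\,:} the points $p'$ with $s_{p'}=s_p$ are isolated fixed points of $s_p\,$. They form a finite set, preserved by the isotropy group of $p$, and thus fixed pointwise by its identity component. This component can move any point of $M$ into a given maximal flat torus through $p$. So, the set lies in this torus, on which $s_p$ acts by inversion. It has at most $2^r\leq2^c$ elements.

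One value of $t$ requires a Hessian, and $n$ third derivatives along geodesics. This takes $Cn^2$ evaluations, so one value of $dt$ takes $Cn^3$. Each trial costs at most $Cn^3J+2^c$. Multiplying by the number of trials gives (\ref{eq:cost}).\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:generic}}
It is enough to show that each fixed $z\in E$ fails to be regular with probability at most $10^{-3}$. The first statement then follows from Fubini's theorem and Markov's inequality, and (\ref{eq:smoothed}) follows from (\ref{eq:cost}). Since $n\geq2$, absolute constants may be absorbed into powers of $n$.

The \emph{jet} of a function at $z$ will mean the list $(S_0,\ldots,S_4)$ of its symmetrised covariant derivatives. Let $\mathcal J$ be the Euclidean space of all jets if $sz\neq z$, and the subspace of jets invariant by $ds$ if $sz=z$. The jet of $U$ belongs to $\mathcal J$.\\[0.1cm]
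\indent\textbf{Condition (R0)\,:} take $\eps=1$. In normal coordinates at any point $\xi$, the metric is the power series $(\sin\sqrt{R_v}/\sqrt{R_v})^2$, where $R_v$ is quadratic in $v$ and $\Vert R_v\Vert\leq|v|^2/100$. For $|v|\leq1$, the metric, its inverse, and their derivatives of any fixed order are therefore bounded by absolute constants, in operator norm. So, up to order five, covariant derivatives differ from coordinate derivatives by lower order terms, whose coefficients are bounded in the same way.

Accordingly, each term of (\ref{eq:W}) has derivatives up to order five bounded by $Cn^5\Vert P_\xi\Vert$, and the mean of $\Vert P_\xi\Vert$ is at most $Cn^2$. Only points $\xi$ within $1+1/n$ of $z$ or $sz$ contribute to $U$ on $B(z,1/n)$. By the Bishop-Gromov inequality, their mean number is at most $200e$. By Markov's inequality, for some $C_1\geq1$, and except with probability $10^{-4}$,
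$$
\Vert\nabla^jU\Vert\leq n^{C_1}\quad\mbox{on }B(z,1/n),\mbox{ for }1\leq j\leq5
$$
This implies (R0) at scale $n^{-C_1}$.\\[0.1cm]
\indent\textbf{The law of the jet\,:} again by the Bishop-Gromov inequality, the mean number of $\xi$ with $d(\xi,z)<1-1/n$ is at least $25$. Except with probability $e^{-25}$, there is such a point. Select one, and condition on the Poisson process and on all the other polynomials.

Near $z$, the selected term is $P_\xi\circ\Exp_\xi^{-1}$. Its jet controls the derivatives of $P_\xi$ at $\Exp_\xi^{-1}(z)$, by the above comparison. These control $P_\xi\,$, by Taylor's formula. Passing from operator norms to Hilbert-Schmidt norms, the linear map from $P_\xi$ to this jet has an inverse of norm at most $Cn^2$.

If $sz\neq z$, then $d(z,sz)\geq10$, and the selected term vanishes near $sz$. If $sz=z$, the map $f\mapsto f+f\circ s$ acts on jets as twice the orthogonal projection onto $\mathcal J$. Now, take $n^{-C_1}$ as the unit of length. In both cases, the jet of $U$ is conditionally Gaussian in $\mathcal J$, with covariance at least $\tau_1^2$ times the identity, where $\tau_1=n^{-C}\tau\leq1$. After splitting off an independent Gaussian summand, and conditioning on it, one may assume the jet is a fixed element of $\mathcal J$, plus $\tau_1$ times a standard Gaussian element of $\mathcal J$. In particular, $S_1,\ldots,S_4$ are independent.\\[0.1cm]
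\indent\textbf{Condition (R1)\,:} recall Minami's estimate~\cite{minami}, in the general form of~\cite{combes}. Add independent random variables, with densities at most $B$, to the diagonal entries of a fixed symmetric $n\times n$ matrix. Then, an interval $I$ contains at least two eigenvalues with probability at most $C(nB|I|)^2$.

Apply this to $S_2\,$, conditionally on its off-diagonal entries, with $B=1/\tau_1\,$. When $sz=z$, use a basis which diagonalises $ds$. Under (R0), the spectrum lies in $[-1,1]$. If (R1) fails, one of $C/\sigma$ fixed intervals of length $2\sigma$ contains two eigenvalues. This has probability at most $Cn^2\sigma/\tau_1^2\,$.\\[0.1cm]
\indent\textbf{Condition (R2)\,:} condition on $S_2\,$, with simple spectrum. This fixes the $e_i(z)$ up to sign. When $sz=z$, each of them is an eigenvector of $ds$, with eigenvalue $\varsigma_i=\pm1$. When $sz\neq z$, put all $\varsigma_i=1$. If $\varsigma_i=1$, then $\ell_i(z)=S_1(e_i)$ is Gaussian with variance $\tau_1^2\,$. Thus, (R2) fails with probability at most $n\sigma/\tau_1\,$.\\[0.1cm]
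\indent\textbf{Condition (R3)\,:} condition also on $S_1$ and $S_3\,$. Differentiating (\ref{eq:t}), and using the Ricci identities to symmetrise,
$$
dt_i(e_l)=S_4(e_i,e_i,e_i,e_l)+\mbox{terms determined by }S_1,S_2,S_3
$$
When $sz=z$, one has $t_i\circ s=\varsigma_it_i\,$, so this entry vanishes if $\varsigma_i\neq\varsigma_l\,$. The matrix of $dt$ is thus block diagonal, with one or two blocks. Within these blocks, distinct ordered pairs $(i,l)$ correspond to distinct unconstrained components of $S_4\,$. The entries are therefore independent Gaussian variables, with variances at least $\tau_1^2/4$.

If a block has a singular value less than $\sigma$, one of its rows is within $\sigma\sqrt n$ of the span of the other rows. Given these other rows, choose a unit vector orthogonal to them, inside the block. Its scalar product with the remaining row is Gaussian, with variance at least $\tau_1^2/4$. Hence, (R3) fails with probability at most $Cn^{3/2}\sigma/\tau_1\,$.

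For $\sigma=n^{-C_2}\tau^2$ with $C_2$ large enough, all the above failure probabilities add up to less than $10^{-3}$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:cover}}
Fix $o\in M$, and write $q=q_o\,$. Let $\Pi_j(p)$ be the product of the $j$ largest singular values of $dq$ at $p$. The proof relies on two estimates.\\[0.1cm]
\indent\textbf{First estimate\,:} for any $y$ and any $\delta,\alpha>0$, if $\Pi_j\geq\alpha$ on $q^{-1}(B(y,\delta))$, then
\begin{equation}\label{eq:sublevel}
\mu\left(q^{-1}(B(y,\delta))\right)\leq C_M\,\delta^j/\alpha
\end{equation}
Indeed, $q$ is real analytic. Cover $M$ with finitely many closed cubes in analytic charts, each mapped by $q$ into an analytic chart. Wherever $\Pi_j\geq\alpha$, some $j\times j$ minor of the Jacobian matrix has absolute value at least $\alpha/C_M\,$. It is enough to consider the part $Y$ of $q^{-1}(B(y,\delta))$ which lies in one cube, and where this holds for one given minor.

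Freeze the $n-j$ variables which do not appear in this minor, and keep the $j$ components of $q$ which do. The resulting map $\phi$ sends each slice of $Y$ into a ball of radius $C_M\delta$ in $\mathbb R^j$. Points of the slice are isolated in the fibres of $\phi$. By Gabrielov's theorem (see~\cite{bierstone}, Theorem 3.14), the fibres of an analytic map on a compact cube have a uniformly bounded number of connected components. Apply this to the map formed by $\phi$ and the frozen variables. It follows that $\phi$ is at most $C_M$-to-one on each slice. The area formula and Fubini's theorem now give (\ref{eq:sublevel}).\\[0.2cm]
\textbf{Proof of \textit{(i)}\,:} by Lemma \ref{lem:mid} and compactness, $\Pi_c\geq1/C_M\,$. By (\ref{eq:sublevel}) and homogeneity, for all $x,y$ and all $\delta>0$,
\begin{equation}\label{eq:pair1}
\mu\lbrace p\,;\,d(s_px,y)\leq\delta\rbrace\leq C_M\,\delta^c
\end{equation}
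It remains to sum over the $N^2$ pairs.\hfill$\blacksquare$\\[0.2cm]
\textbf{Proof of \textit{(ii)}\,:} replacing $X$ with its inverse image in the universal cover, assume $M$ is simply-connected. Then, the isotropy group $K$ of $o$ is connected. The roots span the dual of $\mathfrak a\subset T_oM$, so the central vectors form a discrete set. Put $b=\min\lbrace2c,c'\rbrace$, and note that $c\leq b\leq2c$.

Let $Z$ be the finite set of points $\Exp_o(2a)$, with $a$ central and $|a|\leq D$. Along $\Exp_o(ua)$, each Killing field of $K$ has components proportional to $\sin(u\lambda(a))$, which vanish at $u=2$. Hence, $K$ fixes each $z\in Z$. The isotropy group of $z$ is a conjugate of $K$ which contains $K$, so it equals $K$. Thus, $\zeta_z(go)=gz$ defines a diffeomorphism of $M$ which commutes with $G$. Put
$$
\varrho(x,y)=\min_{z\in Z}\,d(y,\zeta_z(x))
$$

\textbf{Second estimate\,:} for all $p\in M$,
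\begin{equation}\label{eq:jac}
\Pi_b(p)\geq d(q(p),Z)^{\,b-c}/C_M
\end{equation}
Both sides are invariant by $K$, so let $p=\Exp_o(a)$ with $|a|\leq D$. By compactness, it is enough to prove (\ref{eq:jac}) for $a=a_0+v$, with $|a_0|\leq D$ fixed and $v$ small. If $c(a_0)\geq b$, then $\Pi_b$ is bounded below near $a_0\,$, and there is nothing more to prove.

Otherwise, $c_0=c(a_0)<b\leq c'$, so $a_0$ is central. By Lemma \ref{lem:mid}, $c_0$ singular values are close to $2$. The others are $2|\sin\lambda(v)|$, for the roots with $\cos\lambda(a_0)=0$. If $v$ is a unit vector and $u>0$ is small, then $a_0+uv$ is not central, and $c(a_0+uv)\geq b$. Therefore, at least $b-c_0$ of these roots, counted with multiplicity, do not vanish on $v$. By compactness of the unit sphere, at least $b-c_0$ of them verify $|\lambda(v)|\geq|v|/C_M\,$, for each $v$. For small $v$, this gives
$$
\Pi_b(p)\geq(|v|/C_M)^{b-c_0}\geq(|v|/C_M)^{b-c}
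$$
Since $d(q(p),Z)\leq2|v|$, (\ref{eq:jac}) follows.

When $\varrho(x,y)\geq2\delta$, the two estimates (\ref{eq:sublevel}) and (\ref{eq:jac}), together with homogeneity, imply
\begin{equation}\label{eq:pair2}
\mu\lbrace p\,;\,d(s_px,y)\leq\delta\rbrace\leq C_M\,\delta^b\,\varrho(x,y)^{c-b}
\end{equation}

\textbf{Grouping the pairs\,:} assign to each pair $(x,y)\in X^2$ a point $z\in Z$ which realises $\varrho(x,y)$, and the least $h\in\lbrace2\delta,4\delta,8\delta,\ldots\rbrace$ such that $\varrho(x,y)\leq h$. Then, $h\leq2D$, and there are at most $C_M\log(D/\delta)$ classes $(z,h)$. Fix one class, and write $\zeta=\zeta_z\,$.

Let $(w_i)$ be a maximal $h$-separated subset of $M$. Since $\zeta$ is Lipschitz, each pair in the class belongs to some product $B_i\times B'_i\,$, where $B_i=B(w_i,h)$ and $B'_i=B(\zeta(w_i),C_Mh)$. Let $N_i$ and $N'_i$ count the points of $X$ in these balls. Both families of balls have bounded overlap, because $\zeta^{-1}$ is also Lipschitz. Thus, $\sum_iN_i$ and $\sum_iN'_i$ are at most $C_MN$.

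Let $\Omega_i$ be the part of $\Omega$ produced by the pairs of the class which lie in $B_i\times B'_i\,$. Its volume can be bounded in two ways,
$$
\mu(\Omega_i)\leq C_M\,N_iN'_i\,\delta^b\,h^{c-b}\qquad\mbox{and}\qquad\mu(\Omega_i)\leq C_M\,h^c
$$
The first bound follows by summing (\ref{eq:pair2}), or (\ref{eq:pair1}) if $h=2\delta$. The second follows from (\ref{eq:pair1}), since each $p\in\Omega_i$ verifies $d(s_pw_i,\zeta(w_i))\leq C_Mh$. Take their geometric mean. As $b\leq2c$ and $h\leq2D$,
$$
\mu(\Omega_i)\leq C_M\,(N_iN'_i)^{1/2}\,\delta^{b/2}\,h^{c-b/2}\leq C_M\,(N_i+N'_i)\,\delta^{b/2}
$$
Summing over $i$, and then over the classes, completes the proof.\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:lower} and Corollary \ref{corr}}
The volume density in normal coordinates is at most $1$. Up to radius $10\eps_M\,$, it is at least $(\sin1)^{n}\geq0.8^n$. Therefore, for all $h>0$,
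\begin{equation}\label{eq:ball}
\mu(B_h)\leq\left(h/(8\eps_M)\right)^n
\end{equation}
Let $U^0=W+W'$, where $W'$ is an independent copy of $W$. Denote $\mathbb P^0$ the law of the evaluation points $x_1,\ldots,x_N$ when the algorithm is run on $U^0$, together with an independent uniform point $p$.\\[0.1cm]
\indent\textbf{Claim\,:} when run on (\ref{eq:well}), the algorithm reaches $x^*$ to accuracy $\eps$ with probability at most
\begin{equation}\label{eq:collision}
\mathbb P^0\left(\,d(s_px_i,x_j)\leq4\eps\ \mbox{ for some }i,j<N\,\right)+\mu(B_\eps)
\end{equation}
To see this, condition on the internal randomness of the algorithm. Partition $M$ into finitely many Borel cells of diameter at most $\eps$. Consider a sequence of cells $Q_1,\ldots,Q_{N-1}\,$, with union $Y$. The event that $x_i\in Q_i$ for all $i<N$ depends only on the restriction of the objective function to $Y$. On this event, so does $x_N\,$.

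Call the sequence \emph{free} for $p$ if $d(s_pY,Y)>2\eps$. In this case, $Y$ does not meet the closed ball $B(p,\eps)$. Moreover, the restrictions of $W$ and $W\circ s_p$ to $Y$ are independent and identically distributed. So, given $x^*=p$, the restrictions of $U$ and $U^0$ to $Y$ have the same law. Sum over free sequences, and integrate over $p$. It follows that the event
$$
\lbrace\mbox{the sequence of visited cells is free for }p,\mbox{ and }d(x_N,p)>\eps\rbrace
$$
has the same probability for $U$, with $p=x^*$, as under $\mathbb P^0$. On this event, the algorithm fails to reach $x^*$. If the sequence is not free, then $d(s_px_i,x_j)\leq4\eps$ for some $i,j<N$. Since $x_N$ is independent of $p$ under $\mathbb P^0$, the claim follows.\\[0.2cm]
\textbf{Proof of \textit{(i)} and \textit{(ii)}\,:} by (\ref{eq:ball}), $\mu(B_\eps)\leq1/64$, so the first term of (\ref{eq:collision}) must be at least $1/4$. Under $\mathbb P^0$, the set $X=\lbrace x_1,\ldots,x_{N-1}\rbrace$ is independent of $p$. It remains to apply Lemma \ref{lem:cover}, with $\delta=4\eps$.\hfill$\blacksquare$\\[0.2cm]
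\textbf{Proof of \textit{(iii)}\,:} for $i<j<N$, the event $d(s_px_i,x_j)\leq4\eps$ has probability at most $\bar q\,\mu(B_{4\eps})$. This event is symmetric in $i$ and $j$. For $i=j$, it means that $p$ is within $2\eps$ of $\pm x_i\,$, and has probability $2\mu(B_{2\eps})$. Thus, (\ref{eq:collision}) is at most $4\bar qN^2\mu(B_{4\eps})$. By (\ref{eq:ball}), with $\eps_M=1/10$, it follows that $1/2\leq4\bar qN^2(5\eps)^n$.\hfill$\blacksquare$\\[0.2cm]
\textbf{Proof of \textit{(iv)}\,:} in both modified problems, $U$ agrees outside $B(x^*,\eps)$ with a function independent of $x^*$. The algorithm behaves identically on these two functions until it enters this ball. It succeeds with probability at most $N\mu(B_\eps)$, and the result follows from (\ref{eq:ball}).\hfill$\blacksquare$\\[0.2cm]
\textbf{Proof of Corollary \ref{corr}\,:} the bounds on $N_M(\eps)$ follow from (\ref{eq:smoothed}), with $\tau=1$ and $\eta=\eps$, and from \textit{(i)} and \textit{(ii)} of Proposition \ref{prop:lower}.

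By (\ref{eq:c}), $r\leq c\leq n$, and $c$ is additive over the factors of the universal cover of $M$. So, it is enough to check $c\leq8r^2$ on each factor. A flat factor has $c=r$. Spheres and Grassmann manifolds have $c\leq4r^2$, by Examples 1 and 2. The Cayley plane has roots $\lambda$ and $2\lambda$, with multiplicities $8$ and $7$, so $c=8$. All other irreducible spaces have $n\leq8r^2$, by Cartan's classification (\cite{helgason}, Chapter X).

By the same classification, up to scale, all but finitely many irreducible spaces of rank $k$ have the roots of some $\mathrm{Gr}(k,\mathbb F^m)$ with $m\geq2k(k+1)$. These verify $c'\geq2c$, by (\ref{eq:grass}). So do all spheres of dimension $n\geq2$, by Example 1.\hfill$\blacksquare$

\end{document}
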